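# Monotone Coordinate Descent at the Accelerated Rate for Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the iteration complexity of methods that change one coordinate at a time and accept only steps passing an Armijo test with parameter $\theta\in[0,1/2]$. For smooth strongly convex functions of $N$ variables with coordinate condition number $\kappa$, it is $N(\sqrt\kappa+\theta\kappa)$. Thus, for small $\theta$, coordinate descent attains the accelerated rate without extrapolation and without ever increasing the objective. A corresponding result holds for smooth convex functions with bounded level sets. The method uses adaptive sampling probabilities and may leave the sampled coordinate unchanged. With uniform sampling our bound is larger by a factor $\sqrt N$. Steps are chosen using a running average of past gradients. For linear models, such as least squares and logistic regression, an entry of this average costs as much as a partial derivative. For general functions, the average requires full gradients. The upper bound holds with high probability, and the lower bound holds for every rule for choosing coordinates and steps.

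## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbf R^N} f(x),\tag{1}$$
where $f$ is smooth and convex. A coordinate descent method for (1) moves from $x$ to $x+t$, where $t$ has only a few nonzero entries. A line search typically enforces the Armijo condition
$$f(x)-f(x+t)\ \ge\ -\theta\,\langle\nabla f(x),t\rangle .\tag{2}$$

The Flexible Coordinate Descent (FCD) method of Fountoulakis and Tappenden [7] is a very general scheme of this kind. It samples a block, minimizes a quadratic model built from *any* positive definite matrix, and applies the test (2). Its authors argue that the line search deserves its cost because it admits long steps. Their theory does not show such a gain. For single coordinates their bound is of order at least $N\kappa/\theta$, against $N\kappa$ for a fixed step size, although their experiments use $\theta=10^{-3}$.

Accelerated coordinate methods need only about $N\sqrt\kappa$ iterations. They lie outside this framework, because they extrapolate in all $N$ coordinates and may increase $f$.

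Our aim is to find out how fast a method of the FCD type can be when its freedom is used well. We show that it can match the accelerated methods up to logarithmic factors, and that the Armijo parameter determines how much of this speed is available.

### 1.1 Literature review

Nesterov [14] and Richtárik and Takáč [18] proved the bounds $O(N\kappa\log(1/\epsilon))$ and $O(NR^2/\epsilon)$ for randomized coordinate descent, where $R$ is the radius of the initial level set. Lee and Wright [10] obtained bounds of this order for inexact variable metric steps with a line search. Greedy selection [15] and exact block curvature [12, 17] replace $\kappa$ by more favourable problem-dependent quantities, but do not yield a square root in general.

The accelerated bounds $O(N\sqrt\kappa\log(1/\epsilon))$ and $O(NR/\sqrt\epsilon)$ are due to Nesterov [14], with later developments in [2, 6, 11]. These methods combine two full vectors at each iteration, possibly implicitly. The accelerated alternating method of [8] is monotone, but it searches along a direction that involves all coordinates. For gradient descent, Altschuler and Parrilo [3] showed that step sizes alone give a partial acceleration, to about $\kappa^{0.786}$. Their steps are not monotone.

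The closest classical result is Young's theorem [20]. Successive over-relaxation is a monotone coordinate method, and it gains a square root on quadratics with consistently ordered matrices. Over-relaxation also converges for convex functions [19] and in random order [16], but those results do not give a square root. To our knowledge, the best published bounds for monotone coordinate methods on general smooth convex functions are the unaccelerated ones.

Our construction borrows three ideas.

- An average of gradients serves as an approximate subgradient, as in aggregate subgradient methods [9].
- A long step prescribes a secant slope, as in the Itoh–Abe discrete gradient method [5]. It can also be read as a reflection across a level set, as in over-relaxed samplers [1, 13].
- The rate of long steps is modelled on the switching rate of the zig-zag sampler [4]. Here the averaged gradient plays the role of the sampler's position.

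### 1.2 Contributions

Below, $\tilde O$ hides logarithmic factors.

1. **Acceleration by monotone coordinate steps.** For every $\theta\in[0,1/2]$ we give a method whose iterations change at most one coordinate and satisfy (2). With importance sampling, it needs $\tilde O(N(R/\sqrt\epsilon+\theta R^2/\epsilon))$ iterations for convex $f$ and $\tilde O(N(\sqrt\kappa+\theta\kappa))$ for strongly convex $f$ (Theorems 7 and 8).

2. **A matching lower bound.** On an explicit quadratic, every sequence of coordinate steps satisfying (2) needs $\Omega(N(\sqrt\kappa+\theta\kappa))$ steps when $N\ge2$ and $\kappa\ge144$ (Theorem 10). So the accelerated rate is attainable precisely when $\theta$ is at most of order $\kappa^{-1/2}$, up to logarithms.

3. **Uniform sampling and blocks.** With uniform sampling, the upper bounds hold with $N^{3/2}$ in place of $N$. If only monotonicity is required, blocks of size $\tau$ divide the bounds by $\tau$ (Corollary 9).

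4. **A volume argument for acceleration.** Long steps nearly preserve a certain measure on pairs consisting of an iterate and an averaged gradient. This prevents the averaged gradient from becoming large unless the objective decreases.

We do not treat the nonsmooth regularizers allowed in [7].

### 1.3 Paper outline

Section 2 fixes notation and Section 3 describes the method. Section 4 proves its deterministic properties, and Section 5 contains the volume argument. The upper and lower bounds are in Sections 6 and 7. Section 8 compares them with earlier results.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, and $y_\pm=\max\{\pm y,0\}$.

**Assumption 1.** The function $f$ is convex and differentiable, and has a minimizer $x_*$ with value $f^*$. For all $x$, $i$ and $y\in\mathbf R$,
$$|\nabla_if(x+ye_i)-\nabla_if(x)|\le|y|.$$

This assumption holds throughout. General coordinate Lipschitz constants $L_i$ are reduced to $1$ by rescaling the variables, which preserves coordinate steps and condition (2). Two standard consequences are
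$$f(x+ye_i)\le f(x)+y\nabla_if(x)+\tfrac12y^2,\qquad |\nabla_if(x)|^2\le2(f(x)-f^*).\tag{3}$$

**Condition number and level set radius.** If $f$ is $\mu$-strongly convex, we put $\kappa=1/\mu\ge1$. We also put
$$\mathcal R(x^0)=\sup\{\|x-x_*\|:f(x)\le f(x^0)\}.$$

**Monotonicity.** By convexity, the left side of (2) is at most $-\langle\nabla f(x),t\rangle$. Hence (2) with $\theta\in[0,1)$ implies $f(x+t)\le f(x)$.

**Relation to FCD.** Suppose that $t$ is supported on a block $S$ and $f(x+t)<f(x)$. Let $g$ be the gradient restricted to $S$, so that $\langle g,t\rangle<0$. The matrix
$$H=I-\frac{tt^T}{\|t\|^2}-\frac{gg^T}{\langle g,t\rangle}$$
is positive definite and satisfies $Ht=-g$. Thus $t$ minimizes an FCD model on $S$, and (2) says that the FCD line search accepts the unit step.

We go beyond the setting analysed in [7] in two ways. The matrix and the sampling probabilities may depend on the past. We also allow *null steps* $t=0$, which are counted as iterations.

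## 3 The Algorithm

The method runs in phases. A phase receives a point $x^\circ$ and positive numbers $\Delta$ and $R$ with $R^2\ge2\Delta$. These numbers estimate the optimality gap and the level set radius. Given $\theta\in[0,1/2]$, set
$$\Gamma=\frac{R^2}{\Delta},\qquad \Lambda=25\sqrt{\ln(eN\Gamma)},\qquad b=\frac{\Delta}{4R\sqrt N\Lambda},\qquad \delta=\frac{b^2}{R},$$
$$M=\min\big\{\lfloor1/\theta\rfloor-1,\ \lceil\sqrt\Gamma\,\rceil\big\},\tag{4}$$
where $1/0=\infty$. Then $1\le M\le\Gamma$ and $\delta<b<R$.

The phase is described in continuous time $s\in[0,2]$. The iterate $x$ is constant between iterations. An auxiliary vector $p$ follows
$$\frac{dp}{ds}=\nabla f(x)-p,\tag{5}$$
which has a closed form solution between iterations. For a state $(x,p)$ define
$$a_i=\Big(\frac{|p_i|}{b}-1\Big)_+,\qquad u_i=\frac{\operatorname{sign}(p_i)\,(\nabla_if(x)-p_i)}{b}.$$
In units of $b$, the number $a_i$ is the excess of $|p_i|$ over $b$, and $u_i$ is the speed at which $|p_i|$ grows.

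**Algorithm 1** (one phase).

1. Set $x=x^\circ$ and draw $p$ uniformly from $[-b,b]^N$. Start the flow (5) and a Poisson clock of rate $MB$, with $B$ as in Section 3.1.
2. At each *checkpoint* $s=0,\frac1M,\frac2M,\dots,2$:
   - if $\|p\|>\Delta/(4R)$, return $x$ (the phase *fails*);
   - otherwise, if $s=2$, return $x$ (the phase *succeeds*);
   - otherwise, reset the probabilities $\pi_1,\dots,\pi_N$ as in Section 3.1.
3. At each ring of the clock, perform one **iteration**. Draw $i$ with probability $\pi_i$, choose $\alpha$ by the first rule below that applies, and set $x\leftarrow x-\alpha\operatorname{sign}(p_i)e_i$.
   - **(a)** If $a_i=0$ or $bu_i\le\delta$, take $\alpha=0$.
   - **(b)** If $u_i>M$ or $x_i=x_i^\circ$, take a *short step*: draw $\alpha$ uniformly from $[bu_i/2,\,bu_i]$.
   - **(c)** With probability $\min\{1,\,a_iu_i/(MB\pi_i)\}$, take a *long step* (Section 3.2). Otherwise take $\alpha=0$.

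### 3.1 Selection of coordinates

We analyse two choices at once.

- **Importance sampling:** $\pi_i=\dfrac1{2N}+\dfrac{|p_i|}{2\|p\|_1}$, with $B=2N\Lambda$ and $N_*=N$. If $p=0$, take $\pi$ uniform.
- **Uniform sampling:** $\pi_i=1/N$, with $B=N^{3/2}\Lambda$ and $N_*=N^{3/2}$.

Put $c_i=B\pi_i$, so that coordinate $i$ is drawn at rate $Mc_i$. Let $\bar p$ and $\bar a_i$ denote values at the last checkpoint. Since the phase did not fail there, $\|\bar p\|\le b\sqrt N\Lambda$ and $\|\bar p\|_1\le bN\Lambda$. For both choices it follows that
$$1+\bar a_i=\max\{1,|\bar p_i|/b\}\ \le\ c_i\ \le\ B.\tag{6}$$

### 3.2 The line search

For a long step, draw $\xi$ uniformly from $[0,\delta)$. Let $\alpha$ be the largest element of $\{\xi,\xi+\delta,\xi+2\delta,\dots\}$ such that
$$f(x)-f\big(x-\alpha\operatorname{sign}(p_i)e_i\big)\ \ge\ \alpha|p_i|.\tag{7}$$
Up to the grid spacing, this is the *longest* step that passes the Armijo test with parameter $p_i/\nabla_if(x)$.

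### 3.3 Concrete examples

**Quadratics.** Up to the grid spacing, a long step is a relaxation step with factor $2(1-p_i/\nabla_if(x))$. This factor is close to $2$ when the current partial derivative is much larger than its running average.

**Linear models.** Let $f(x)=\sum_j\phi_j((Ax)_j)$. This includes least squares and logistic regression, with or without a squared $\ell_2$ penalty. Then
$$p(s)=e^{-s}\big(p(0)+A^Tv(s)\big),\qquad v_j(s)=\int_0^se^{s'}\phi_j'\big((Ax(s'))_j\big)\,ds'.$$
For each row, store $(Ax)_j$, the time at which it last changed, and the value of $v_j$ at that time. Computing $p_i$, computing $\nabla_if$, testing (7) and updating the stored data then involve only the nonzeros of column $i$. A checkpoint costs one pass over $A$, and there are on average $B\ge N$ iterations between checkpoints.

For a function without such structure, (5) requires the full gradient after each non-null step.

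## 4 Sufficient decrease and an optimality certificate

**Lemma 1.** Every iteration of Algorithm 1 is well defined and satisfies (2) and (7). Moreover:

(i) A short step decreases $f$ by at least $\frac38(bu_i)^2$.

(ii) In a long step, the numbers $\alpha\ge0$ satisfying (7) form an interval $[0,\bar\alpha]$ with $2\delta<\bar\alpha<\infty$. The chosen $\alpha$ is uniform on $(\bar\alpha-\delta,\bar\alpha]$.

*Proof.* Null steps are trivial. In any other step, $p_i$ and $g_i=\nabla_if(x)$ have the same sign, $|p_i|>b$, and $|g_i|=|p_i|+bu_i$ with $bu_i>\delta$. By (3), a step of length $\alpha$ decreases $f$ by at least
$$\alpha|g_i|-\tfrac12\alpha^2=\alpha|p_i|+\alpha bu_i-\tfrac12\alpha^2.\tag{8}$$
Hence (7) holds for $0\le\alpha\le2bu_i$.

For a short step, (8) is at least $\frac38(bu_i)^2$. It is also at least $\alpha|g_i|/2$, which gives (2).

For a long step, the solutions of (7) form a closed interval by convexity, and this interval is bounded because $f\ge f^*$. The grid has a uniform offset, so $\bar\alpha-\alpha$ is uniform on $[0,\delta)$. Finally, $u_i\le M$ and $|p_i|>b$ give $|p_i|\ge|g_i|/(1+M)\ge\theta|g_i|$. So (7) implies (2). ∎

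For the rest of this section and for Section 5, we assume that the inputs of the phase are valid.

**Assumption 2.** We have $f(x^\circ)-f^*\le\Delta$, and $\|x-x_*\|\le R$ whenever $f(x)\le f(x^\circ)$.

Then $\bar\alpha\le2R$. Doubling and bisection therefore find a long step with $O(\log(N\Gamma))$ function evaluations.

**Lemma 2.** If the phase succeeds, it returns a point with $f(x)-f^*\le\Delta/2$.

*Proof.* Let $D=f(x)-f^*-\langle p,x-x_*\rangle$. By (7), no step increases $D$. Between steps, convexity gives
$$\frac{dD}{ds}=-\langle\nabla f(x),x-x_*\rangle+\langle p,x-x_*\rangle\le-D.$$
So $e^sD$ is nonincreasing. At times $0$ and $2$ we have $\|p\|R\le\Delta/4$. Hence, at time $2$,
$$f(x)-f^*\le\tfrac54e^{-2}\Delta+\tfrac14\Delta\le\tfrac12\Delta.\qquad∎$$

## 5 Technical results

It remains to show that $p$ stays small unless the short steps make good progress. Let $Z_s=(x(s),p(s))$ be the state, and let $\sigma$ be the checkpoint at which the phase ends.

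By (3), $|\nabla_if(x)|\le\sqrt{2\Delta}\le R$ at every iterate. The vector $p(s)$ is a convex combination of $p(0)$ and past gradients. So the state stays in
$$\mathcal Z=\{(x,p):f(x)\le f(x^\circ),\ \|p\|_\infty\le R\},$$
and on this set
$$a_i\le R/b=b/\delta.\tag{9}$$

Define
$$U(p)=\tfrac12\sum_ia_i^2,\qquad r^\pm(x,p)=\sum_ia_i(u_i)_\pm .$$
The function $U$ is continuously differentiable, and along the flow (5),
$$\frac{dU}{ds}=r^+-r^-.\tag{10}$$

The idea of the proof is as follows. Long steps remove mass from a state at a rate close to $r^+$. When $x$ is spread uniformly, they bring mass in at a rate of at most about $r^-$. By (10), the density $e^{-U(p)}$ is then almost preserved. This density is tiny where $p$ is large.

**Reference measure.** Let $m_i$ be the unit mass at $x_i^\circ$ plus $1/(2R)$ times Lebesgue measure on $[x_{*,i}-R,\,x_{*,i}+R]$. Its total mass is $2$. Put
$$\nu=m_1\otimes\dots\otimes m_N\otimes dp.$$

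**Weight.** We record departures from the ideal rates in a weight. Let $q_i$ be the current rate of non-null steps in coordinate $i$. It equals $0$ in case (a), $Mc_i$ in case (b), and $\min\{Mc_i,a_iu_i\}$ in case (c). Put
$$k_i=\big(a_i(u_i)_+-q_i\big)_+,\qquad\lambda=\frac{\delta}{8RMB}<1,$$
$$W_s=\lambda^{n_s}\exp\Big(-\int_0^s\sum_ik_i\,ds'\Big),$$
where $n_s$ is the number of short steps up to time $s$. Whatever the history,
$$\sum_i(q_i+k_i)\ge r^+.\tag{11}$$

**Dominating kernel.** For $z\in\mathcal Z$ define two measures, both of which alter only $x_i$.

- If $a_i>0$, $bu_i>\delta$ and $x_i\ne x_i^\circ$, then $\mathcal K_i^L(z,\cdot)$ is $a_iu_i$ times the law of the state after a long step. Otherwise it is zero.
- $\mathcal K_i^S(z,\cdot)$ replaces $x_i$ according to the measure $\frac12m_i$.

Let $\mathcal K=\sum_i(\mathcal K_i^L+\mathcal K_i^S)$ on $\mathcal Z$, and $\mathcal K=0$ elsewhere.

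Long steps in coordinate $i$ have intensity at most $\mathcal K^L_i$. Short steps in coordinate $i$ occur at rate at most $MB$. Their landing point has Lebesgue density at most $2/\delta$, so its law is at most $(4R/\delta)m_i$. After multiplication by $\lambda$, their intensity is therefore at most $\mathcal K_i^S$.

The next lemma is where the form of the long step matters.

**Lemma 3.** For every Borel function $w\ge0$ of $p$ alone,
$$(w\nu)\mathcal K\le(r^-+2N)\,w\nu .$$

*Proof.* The kernels do not change $p$. Since $m_i$ has mass $2$, we have $(w\nu)\mathcal K_i^S\le w\nu$.

For $\mathcal K_i^L$, fix $p$ with $\|p\|_\infty\le R$ and fix all coordinates of $x$ except $y=x_i$. By symmetry assume $p_i>b$. Let $\varphi(y)=f(x)-p_iy$. This function is convex, and $\varphi'=bu_i$ is $1$-Lipschitz.

If $\varphi'(y)>\delta$, there is a unique $\tilde y<y$ with $\varphi(\tilde y)=\varphi(y)$, and $\varphi'(\tilde y)<0$. As in Lemma 1(ii), a long step from $y$ lands uniformly in $[\tilde y,\tilde y+\delta)$.

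The atom of $m_i$ contributes nothing to $\mathcal K_i^L$. The image of Lebesgue measure has density, at a point $y'$, at most
$$\frac{a_i}{b\delta}\int_E\varphi'(y)\,dy,\qquad E=\{y:\varphi'(y)>\delta,\ \tilde y\in(y'-\delta,y']\}.$$
Since $\varphi$ is increasing on $\{\varphi'>0\}$, the integral equals the Lebesgue measure of $\varphi(E)$. Every value in $\varphi(E)$ is also attained at a point of $(y'-\delta,y']$ where $\varphi'<0$. Hence
$$\int_E\varphi'\ \le\ \int_{y'-\delta}^{y'}(\varphi')_-\ \le\ \delta\big((\varphi'(y'))_-+\delta\big).$$
By (9), the density is at most $a_i(u_i)_-+1$, evaluated at $y'$. The factor $1/(2R)$ appears in both the source and the target measure. Thus
$$(w\nu)\mathcal K_i^L\le\big(a_i(u_i)_-+1\big)w\nu.$$
Summing both bounds over $i$ gives the result. ∎

**Lemma 4.** For every $s\in[0,2]$,
$$\mathbf E\big[W_s\,e^{U(p(s))/2};\ \sigma\ge s\big]\le e^{8N}.$$

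*Proof.* Let $\omega_s(A)=\mathbf E[W_s;\,Z_s\in A,\,\sigma\ge s]$. We claim that
$$\omega_s\le\psi_s\,\nu,\qquad\psi_s(x,p)=(2b)^{-N}e^{3Ns-U(p)}.\tag{12}$$
This holds at $s=0$, because $U=0$ on $[-b,b]^N$.

Let $\omega_s^n$ be the part of $\omega_s$ coming from paths with fewer than $n$ non-null steps. Then $\omega^0_s=0$ and $\omega^n_s\uparrow\omega_s$. Let $\mathcal T_h$ transport a measure along the flow (5) for time $h$, with $x$ fixed, while damping it by $\exp(-\int r^+)$.

Given the history up to some time, the state and the rates $q_i$ are deterministic until the next non-null step. The probability of no such step during an interval is $\exp(-\int\sum_iq_i)$, and meanwhile $W$ is multiplied by $\exp(-\int\sum_ik_i)$. By (11), the product is at most $\exp(-\int r^+)$. The weighted intensity of steps is at most $\mathcal K$, and ending the phase only removes mass. Decomposing according to the time of the last non-null step gives
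$$\omega_s^{n+1}\le\mathcal T_s\omega_0+\int_0^s\mathcal T_{s-s'}\big(\omega^n_{s'}\mathcal K\big)\,ds'.\tag{13}$$

Suppose that $\omega^n_{s'}\le\psi_{s'}\nu$ for all $s'$. Fix a state $z$, and let $(z_{s'})_{s'\le s}$ be the flow line with $z_s=z$. In time $h$ the flow contracts volume in $p$ by the factor $e^{-Nh}$. So the density of $\mathcal T_{s-s'}(\psi_{s'}\nu)$ at $z$ is
$$G(s')=\exp\Big(N(s-s')-\int_{s'}^sr^+(z_{s''})\,ds''\Big)\,\psi_{s'}(z_{s'}).$$
By (10),
$$G'=\big(-N+r^++3N-(r^+-r^-)\big)G=(r^-+2N)\,G.$$
By Lemma 3, the right side of (13) has density at most
$$G(0)+\int_0^s\big(r^-(z_{s'})+2N\big)G(s')\,ds'=G(s)=\psi_s(z).$$
Induction on $n$ proves (12).

Finally, $\int_{\mathbf R}e^{-a_i^2/4}\,dp_i=2b(1+\sqrt\pi)$. Hence
$$\int e^{U/2}\,d\omega_s\le e^{6N}\big(2(1+\sqrt\pi)\big)^N\le e^{8N}.\qquad∎$$

We now show that a small weight forces a decrease in $f$. Call coordinate $i$ *steep* when $a_i>0$ and $u_i>M$. Whenever a steep coordinate is drawn, a short step is taken. Let $Y$ be the sum of $(u_i/M)^2$ over these steps. By Lemma 1(i),
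$$f(x^\circ)-f(x(\sigma))\ge\tfrac38b^2M^2\,Y.\tag{14}$$

**Lemma 5.** With $\ell=\ln(1/\lambda)$,
$$\mathbf E[-\ln W_\sigma]\le(2+\ell)N+(3+\ell)\,\mathbf EY.$$

*Proof.* There are at most $Y$ steps on steep coordinates. Almost surely a coordinate that has moved never returns exactly to $x_i^\circ$, so there are at most $N$ other short steps. Thus $n_\sigma\le N+Y$.

In case (a), (9) gives $a_i(u_i)_+\le1$. So in all cases
$$k_i\le1+(a_iu_i-Mc_i)_+.$$

Let $h_i=u_i$ when $i$ is steep, and $h_i=0$ otherwise. Consider an interval $I$ between consecutive checkpoints, which has length $1/M$, and put $y=\int_Ih_i$. While $a_i>0$, its derivative is $u_i\le M+h_i$. By (6), $a_i\le\bar a_i+1+y\le c_i+y$ on $I$. Therefore
$$\int_I(a_iu_i-Mc_i)_+\le\int_I\big((c_i+y)(M+h_i)-Mc_i\big)=c_iy+y+y^2.$$

We have $y\le\frac1M\int_Ih_i^2$, because $h_i$ is either $0$ or larger than $M$. We also have $y^2\le\frac1M\int_Ih_i^2$, by the Cauchy–Schwarz inequality. Since $c_i\ge1$,
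$$\int_I(a_iu_i-Mc_i)_+\le3\int_IMc_i\,(h_i/M)^2.$$

Coordinate $i$ is drawn at rate $Mc_i$, so
$$\mathbf E\int_0^\sigma\sum_iMc_i(h_i/M)^2\,ds=\mathbf EY.$$
Hence $\mathbf E\int_0^\sigma\sum_ik_i\le2N+3\,\mathbf EY$. Adding $\ell\,\mathbf En_\sigma$ completes the proof. ∎

**Lemma 6.** If, in addition to Assumption 2, $f(x^\circ)-f^*\ge\frac34\Delta$, then
$$\mathbf E\big[f(x^\circ)-f(x(\sigma))\big]\ge\zeta\Delta,\qquad\zeta:=\frac{M^2}{43\,\Gamma\Lambda^2}.\tag{15}$$

*Proof.* If $\mathbf EY\ge N$, then (14) gives an expected decrease of at least
$$\tfrac38b^2M^2N=\frac{3M^2\Delta}{128\,\Gamma\Lambda^2}\ge\zeta\Delta.$$

Suppose instead that $\mathbf EY<N$. The time $\sigma$ is one of the $2M$ positive checkpoints. Summing Lemma 4 over them gives
$$\mathbf E\big[W_\sigma e^{U(p(\sigma))/2}\big]\le2Me^{8N}.$$
By Jensen's inequality, Lemma 5 and $\ln(2M)\le\ell$,
$$\tfrac12\,\mathbf EU(p(\sigma))\le\ln(2M)+8N+\mathbf E[-\ln W_\sigma]\le(13+3\ell)N.$$

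If the phase fails, then $\|p(\sigma)\|>b\sqrt N\Lambda$. Since $|p_i|\le b(1+a_i)$, this forces $U(p(\sigma))>N(\Lambda-1)^2/2$. By Markov's inequality,
$$\mathbf P(\text{failure})\le\frac{52+12\ell}{(\Lambda-1)^2}.$$

Put $\beta=\ln(eN\Gamma)\ge1$. From $R/b=4\Gamma\sqrt N\Lambda$, $M\le\Gamma$ and $B\le2N^{3/2}\Lambda$ we get
$$\ell=\ln\big(8MB(R/b)^2\big)\le\ln\big(256\,N^3\Gamma^3\Lambda^3\big)\le16\beta.$$
Also $(\Lambda-1)^2\ge576\beta$. So the failure probability is at most $244/576<1/2$.

By Lemma 2, success decreases $f$ by at least $\Delta/4$. A failed phase does not increase $f$. The expected decrease is thus at least $\Delta/8$, which exceeds $\zeta\Delta$ because $M^2\le4\Gamma$. ∎

## 6 Iteration complexity results

**Algorithm 2.** The inputs are $x^0$, a bound $\Delta_0\ge f(x^0)-f^*$, an accuracy $\epsilon\in(0,\Delta_0)$, a confidence level $\rho\in(0,1)$, and radii $R_j$. Put
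$$J=\lceil\log_{4/3}(\Delta_0/\epsilon)\rceil,\qquad\Delta_j=(3/4)^j\Delta_0.$$
For $j=0,\dots,J-1$, stage $j$ runs
$$P_j=\lceil e/\zeta_j\rceil\,\lceil\ln(2J/\rho)\rceil$$
consecutive phases with inputs $(\Delta_j,R_j)$. Each phase starts where the previous one ended. A subscript $j$ marks the parameters computed from these inputs.

We write $x^K$ for the point after $K$ iterations, null ones included. After termination the sequence is kept constant. By Lemma 1, every iteration changes at most one coordinate and satisfies (2). Below, $C$ is an absolute constant. Recall that $N_*=N$ for importance sampling and $N_*=N^{3/2}$ for uniform sampling.

### 6.1 Iteration complexity in the convex case

**Theorem 7.** Let Assumption 1 hold, and let $\theta\in[0,1/2]$, $\mathcal R(x^0)\le R<\infty$ and $0<\epsilon<R^2/2$. Run Algorithm 2 with $\Delta_0=R^2/2$ and $R_j=R$. If
$$K\ge CN_*\Big(\frac R{\sqrt\epsilon}+\frac{\theta R^2}{\epsilon}\Big)\ln^{3/2}\Big(\frac{NR^2}{\epsilon}\Big)\ln\frac{2J}{\rho},$$
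then $\mathbf P(f(x^K)-f^*\le\epsilon)\ge1-\rho$.

*Proof.* By (3), the point $x_*+\sqrt{2(f(x^0)-f^*)}\,e_1$ lies in the initial level set. So $f(x^0)-f^*\le R^2/2=\Delta_0$.

*Accuracy.* Suppose that stage $j$ starts with gap at most $\Delta_j$. By monotonicity, Assumption 2 holds for all its phases. Consider $n=\lceil e/\zeta_j\rceil$ consecutive phases, and let $\gamma$ be the conditional probability that the gap still exceeds $\frac34\Delta_j$ after them.

Each of these phases starts with gap above $\frac34\Delta_j$ with probability at least $\gamma$. By Lemma 6, their total expected decrease is at least $n\gamma\zeta_j\Delta_j$. It is also at most $\Delta_j$, so $\gamma\le1/e$.

Hence the stage ends with gap above $\Delta_{j+1}$ with probability at most $\rho/(2J)$. By a union bound, the final gap is at most $\epsilon$ with probability at least $1-\rho/2$.

*Number of iterations.* Letting every clock run until time $2$ shows that the total number of iterations is dominated by a Poisson variable with mean
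$$\bar K=\sum_j2M_jB_jP_j\ \ge\ 3\ln(2/\rho).$$
This variable exceeds $2\bar K$ with probability at most $e^{-\bar K/3}\le\rho/2$.

For $\theta\in(0,1/2]$ we have $\lfloor1/\theta\rfloor-1\ge1/(3\theta)$. So in all cases $\Gamma_j/M_j\le\sqrt{\Gamma_j}+3\theta\Gamma_j$. Together with $B_j\le2N_*\Lambda_j$, this gives
$$\bar K=O\Big(N_*\ln\frac{2J}\rho\ \sum_{j<J}\Lambda_j^3\big(\sqrt{\Gamma_j}+\theta\Gamma_j\big)\Big).\tag{16}$$
Here $\Gamma_j=2(4/3)^j\le R^2/\epsilon$. Summing the geometric series gives the result. ∎

### 6.2 Iteration complexity in the strongly convex case

**Theorem 8.** Let Assumption 1 hold, let $f$ be $(1/\kappa)$-strongly convex, and let $\theta\in[0,1/2]$. Run Algorithm 2 with $R_j=\sqrt{2\kappa\Delta_j}$. If
$$K\ge CN_*\big(\sqrt\kappa+\theta\kappa\big)\ln^{3/2}(2N\kappa)\;J\ln\frac{2J}{\rho},$$
then $\mathbf P(f(x^K)-f^*\le\epsilon)\ge1-\rho$.

*Proof.* By strong convexity, every point with gap at most $\Delta_j$ lies within distance $R_j$ of $x_*$. So Assumption 2 holds throughout any stage that starts with gap at most $\Delta_j$. The accuracy and counting arguments for Theorem 7 apply unchanged, and (16) holds with $\Gamma_j=2\kappa$ for all $j$. ∎

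### 6.3 Blocks

**Corollary 9.** Let $1\le\tau\le N$, and let $K$ be as in Theorem 7 or 8 with $\theta=0$. There is a monotone method that changes at most $\tau$ coordinates per iteration and has the same guarantee after $2K/\tau$ iterations. In the uniform case, each block is a uniformly random subset of size $\tau$, independent of the earlier blocks and iterates.

*Proof.* Between two checkpoints, the ring times and the drawn coordinates do not depend on the steps taken. They can therefore be drawn in advance. Split them into consecutive groups of $\tau$ draws, the last possibly smaller. Complete each group at random to a set of $\tau$ distinct coordinates, and merge its steps into one block step.

The merged step does not increase $f$. In the uniform case the resulting set is uniform by symmetry.

There are at most $\sum_j2M_jP_j\le\bar K/N$ intervals between checkpoints. When there are at most $2\bar K\le K$ draws, the number of groups is therefore at most $K/\tau+\bar K/N\le2K/\tau$. ∎

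## 7 A lower bound

The next result places no restriction on the information used to choose the blocks or the steps.

**Theorem 10.** Let $1\le\tau\le N/2$, $\kappa\ge1$ and $\theta\in[0,1)$. With $\bar x=\frac1N\sum_ix_i$, define
$$f(x)=\tfrac12\|x-\bar x\mathbf 1\|^2+\frac{N}{2\kappa}\bar x^2.$$
This function satisfies Assumption 1, is $(1/\kappa)$-strongly convex, and has $f^*=0$. Let $x^0=\mathbf 1$. Suppose that every step $t^k=x^{k+1}-x^k$ has at most $\tau$ nonzero entries and satisfies (2). If $f(x^K)\le f(x^0)/4$, then
$$K\ge\frac N\tau\,\max\Big\{\frac{\theta\kappa}{8},\ \frac12\Big\lfloor\frac{\sqrt\kappa}{12}\Big\rfloor\Big\}.$$

*Proof.* The Hessian is $H=I-(1-1/\kappa)\mathbf 1\mathbf 1^T/N$, which gives the stated properties. We have $f(x^0)=N/(2\kappa)$ and $\bar x^K\le1/2$. Every $t$ with at most $\tau$ nonzero entries satisfies
$$t^THt\ge(1-\tau/N)\|t\|^2\ge\tfrac12\|t\|^2.\tag{17}$$

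*First bound.* Assume $\theta>0$. By monotonicity and (17),
$$-\langle\nabla f(x^k),t^k\rangle=f(x^k)-f(x^{k+1})+\tfrac12(t^k)^THt^k\ge\tfrac14\|t^k\|^2.$$
Summing (2) gives $\sum_k\|t^k\|^2\le2N/(\theta\kappa)$. Hence
$$\frac N2\le\sum_k\|t^k\|_1\le\sqrt{\tau K}\,\sqrt{\frac{2N}{\theta\kappa}},$$
so $K\ge N\theta\kappa/(8\tau)$.

*Second bound.* Put $d=2/\sqrt\kappa$. Every iterate satisfies $x^THx\le N/\kappa$, which has two consequences.

First, at most $N/4$ of its entries are farther than $d$ from their mean. So two iterates whose means differ by more than $2d$ differ in at least $N/2$ entries. They are separated by at least $N/(2\tau)$ steps.

Second, $(t^k)^THt^k\le4N/\kappa$. By (17), one step changes the mean by at most $\sqrt\tau\|t^k\|/N\le d$.

Cut the sequence each time the mean has fallen by more than $2d$ since the previous cut. Each complete piece lowers the mean by at most $3d$, and the remaining piece by at most $2d$. The total fall is at least $1/2$. So there are at least $\lfloor1/(6d)\rfloor=\lfloor\sqrt\kappa/12\rfloor$ complete pieces, each with at least $N/(2\tau)$ steps. ∎

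In this example $\mathcal R(x^0)^2=N$ and the target accuracy is $\epsilon=N/(8\kappa)$, so $R^2/\epsilon=8\kappa$. Theorems 7 and 8 with importance sampling are therefore both optimal up to logarithmic factors. The same is true of Corollary 9 with importance sampling and $\tau\le N/2$.

## 8 Discussion and comparison

The table lists iteration counts for smooth strongly convex functions and single coordinates, without logarithmic factors.

| Method | Sampling | Coordinates changed | Monotone | Iterations |
|---|---|---|---|---|
| Fixed step [14, 18] | uniform | 1 | yes | $N\kappa$ |
| FCD bound [7], most favourable matrices | uniform | 1 | yes | $N\kappa/\theta$ |
| Accelerated [11, 14] | uniform | $N$ | no | $N\sqrt\kappa$ |
| Theorem 8 | uniform | at most 1 | yes | $N^{3/2}(\sqrt\kappa+\theta\kappa)$ |
| Theorem 8 | importance | at most 1 | yes | $N(\sqrt\kappa+\theta\kappa)$ |
| Theorem 10 (lower bound) | any | at most 1 | yes | $N(\sqrt\kappa+\theta\kappa)$ |

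The bound in [7] worsens as $\theta$ decreases, because it credits each step only with the decrease guaranteed by the test. The best attainable complexity improves as $\theta$ decreases. A small $\theta$ admits steps that cross a level set while barely lowering $f$, and Theorem 10 shows that acceleration is impossible without such steps. In particular, for fixed $\theta>0$ and $\tau\le N/2$, no choice of matrices makes the worst-case complexity of FCD sublinear in $\kappa$.

Our upper bounds count iterations. They match the accelerated methods up to logarithms and do not improve on them. The constants have not been optimized, and we make no claim about practical speed.

Four questions remain open:

- Can the factor $\sqrt N$ be removed under uniform sampling? At present that bound improves on $N\kappa$ only when $\kappa$ is large compared with $N$.
- Can the block steps of Corollary 9 be made to satisfy (2) with a prescribed $\theta>0$?
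- Can full gradients be avoided for functions without linear model structure?
- Do the results extend to nonsmooth separable regularizers?

## 9 Conclusion

For smooth convex functions, a method that changes one coordinate at a time and never increases the objective can attain the accelerated iteration complexity up to logarithmic factors. A running average of gradients determines the sampling probabilities and the step lengths, and the iterate itself is never extrapolated. Under an Armijo test with parameter $\theta\le1/2$, the optimal complexity in the strongly convex case is $N(\sqrt\kappa+\theta\kappa)$, again up to logarithmic factors.
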